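# How Long Does Langevin Data Augmentation Produce a New Domain at Every Step?

Claude

*Autonomous unpublished manuscript*

## Abstract

Langevin data augmentation (LangDAug; Tiwary et al., 2025) runs an unadjusted Langevin chain from a source domain and treats the law of each iterate as a new training domain. We ask how many consecutive iterates can have laws that are pairwise far apart in total variation. Suppose that the energy on $\mathbb R^d$ has an $L$-Lipschitz gradient, the step size $\beta$ satisfies $\lambda=\beta^2L/2\le 1/2$, and the source is within KL divergence $D$ of the Gibbs law. We prove that the number is
$$O\!\left(\frac{\lambda D}{\log(e+\lambda^2D)}+d\,e^{O(\lambda d)}\right).$$
The first term is attained, up to a constant, in dimension one. The second is necessary, up to the coefficient of $d$ in the exponent. For large $d$ we construct a nonconvex energy whose chain, started from its own Gibbs law, passes through $\exp(\lambda^{O(1)}d)$ nearly disjoint domains. Under the Langevin diffusion, this initial law would never change.

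## 1 Introduction

A predictor trained on a few domains can fail on a new one. Data augmentation addresses this by manufacturing further domains. It is therefore useful to know how many different domains a given augmentation can supply.

LangDAug (Tiwary et al., 2025) trains an energy-based model (EBM) for each ordered pair of source domains. It runs Langevin dynamics from one domain toward the other and stores intermediate iterates with their original labels. Section 3.3 of that paper regards each step of the chain as a separate domain. Its theorems concern a single step, so they do not say how long this interpretation can remain valid.

The continuous-time limit suggests an answer. Known speed limits imply that a Langevin diffusion starting at divergence $D$ from its Gibbs law gives only $O(1+\sqrt D)$ consecutive distinct laws, in any dimension. We show that the discrete chain used by LangDAug obeys a different limit. All our results assume an $L$-Lipschitz energy gradient and $\lambda=\beta^2L/2\le1/2$. The contributions are:

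1. We bound the number of consecutive distinct domains, without convexity or mixing assumptions. Beyond this bound, one further step changes the risk of every predictor only slightly, for any bounded loss.
2. We give matching one-dimensional examples. In each fixed dimension, the optimal order is $1+\lambda D/\log(e+\lambda^2D)$, uniformly in $\lambda$ and $D$.
3. We show that, for fixed $\lambda$ and large dimension, exponentially many domains are possible even when $D=0$. Once enough Gaussian coordinates are appended to the data, one exponentially accurate EBM can make the data follow any prescribed schedule of smooth, bounded energy perturbations for exponentially many steps.

## 2 Related Works

### 2.1 Langevin Augmentation and Sampling

Nijkamp et al. (2019) used short Langevin runs as generators, and Zhao and Chen (2021) used them for domain translation. Tiwary et al. (2025) retain the intermediate iterates. They derive a one-step regularizer and a Rademacher bound for generalized linear models.

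Analyses of the unadjusted chain, such as Durmus and Moulines (2017) and Vempala and Wibisono (2019), control its distance to the target under convexity, drift or isoperimetric conditions. We control the distance between successive iterates using smoothness alone.

Cao et al. (2026) show that an exponentially accurate score can trap Langevin dynamics far from a Gaussian target. Their initialization is either atypical for the target or used to build the score, and the failure already occurs in continuous time. We likewise hide a modification on a set of exponentially small mass. Our chain, however, starts from the exact Gibbs law and keeps moving, which is possible only because of discretization.

### 2.2 Speed Limits and Stochastic Clocks

The closest quantitative bound we know belongs to the theory of thermodynamic uncertainty relations. For autonomous diffusions, Nishiyama and Hasegawa (2025, Eq. 27) bound the Fisher information with respect to time by $\Sigma(t)/(2t^2)$, where $\Sigma$ is the entropy production. For gradient drift, $\Sigma\le D$. The laws at times $k$ and $k+1$ are then within $\sqrt{D/8}/k$ in total variation, which gives the $\sqrt D$ limit above.

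Discrete time and periodic driving are known to evade such relations (Proesmans and Van den Broeck, 2017; Barato and Seifert, 2016). Those works may choose transition probabilities or an external protocol. Here the only freedom is one static smooth energy.

Our proofs borrow several ideas:

- The upper bound uses the binomial splitting behind the zero-two law (Ornstein and Sucheston, 1970; Foguel, 1976). It also uses a shift coupling (Arnaudon et al., 2006; Altschuler and Chewi, 2023).
- Both examples use mode locking, as in Arnold's circle map.
- The high-dimensional example uses the observation of Kong and Tao (2020) that unresolved ripples act as noise in gradient descent. It combines this with transport by position-dependent temperature (Büttiker, 1987).

## 3 Proposed Constructions

### 3.1 Problem Setup and Overview

LangDAug iterates $x_{k+1}=x_k-\frac{\beta^2}{2}\nabla E(x_k)+\beta\xi_k$, with independent standard Gaussian vectors $\xi_k$. Setting $X_k=\sqrt2x_k/\beta$ and $V(x)=E(\beta x/\sqrt2)$ gives
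$$X_{k+1}=X_k-\nabla V(X_k)+\sqrt2\,\xi_k. \tag{1}$$
The function $V$ is *$\lambda$-smooth*, meaning that its gradient is $\lambda$-Lipschitz, with $\lambda=\beta^2L/2$. Throughout, $0<\lambda\le1/2$ and $e^{-V}$ is integrable.

Write $\nu_V\propto e^{-V}$ for the Gibbs law, $\mu$ for the law of $X_0$, and $\mu_k$ for the law of $X_k$. If the EBM represents its target domain exactly, then $\mathrm{KL}(\mu\|\nu_V)$ is the divergence between the two source domains.

The *horizon* of the chain is
$$H=\sup\{K\ge0:\ \mathrm{TV}(\mu_i,\mu_j)\ge\tfrac12\text{ for all }0\le i<j\le K\}.$$
Let $H^*(D,d,\lambda)$ be its supremum over $\lambda$-smooth $V$ on $\mathbb R^d$ and sources with $\mathrm{KL}(\mu\|\nu_V)\le D$. The next two subsections describe informally how to make $H$ large.

### 3.2 Mode Locking

Consider the energy
$$-px+\frac{ap^2}{4\pi^2}\Big(1-\cos\frac{2\pi x}{p}\Big),\qquad 0<a\le1.$$
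A gradient step sends $kp+u$ to $(k+1)p+u-\frac{ap}{2\pi}\sin\frac{2\pi u}{p}$. Since $\sin t/t\in[2/\pi,1]$ for $|t|\le\pi/2$,
$$\Big|u-\frac{ap}{2\pi}\sin\frac{2\pi u}{p}\Big|\le(1-a/2)|u|\qquad\text{for }|u|\le p/4. \tag{2}$$
The chain thus advances one cell per step and corrects its own timing errors. Each step spends energy $p^2$, which is charged to $D$.

### 3.3 A Heat Engine Driven by Discretization

In high dimension, discretization can supply this energy. Add a ripple $a\omega^{-2}\cos(\omega x_i)$ to each of many coordinates, with $\omega$ large. This barely changes the free energy per coordinate. The noise randomizes the phase of the ripple at every step, so its gradient adds variance about $a^2/(2\omega^2)$ and heats the coordinate.

One further coordinate serves as a clock. As it advances, it periodically widens and narrows the trap holding the other coordinates, and it switches the ripples on only during widening. A cycle of hot expansion and cold compression yields positive work. We choose the speed of the clock so that this work exactly pays for its motion.

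## 4 Theoretical Analysis

**Analysis Overview:** We first bound the distance between successive iterates (Theorem 4.1). We then show that both terms of the bound are needed (Theorems 4.2 and 4.3). This gives two-sided bounds on $H^*$ (Corollary 4.4) and consequences for the risk of predictors (Corollary 4.5). All proofs are in Appendix A.

**Notations:** $P$ is the transition kernel of (1), and
$$\Delta_k=\int \mathrm{TV}\big(P^k(x,\cdot),P^{k+1}(x,\cdot)\big)\,\mu(dx).$$
By data processing, $\Delta_k$ is nonincreasing. By convexity, $\mathrm{TV}(\mu_k,\mu_{k+1})\le\Delta_k$. The letter $C$ denotes universal constants, and subscripts show any dependence on parameters.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. If $V$ is $\lambda$-smooth on $\mathbb R^d$, $\lambda\le1/2$, and $\mathrm{KL}(\mu\|\nu_V)\le D$, then $\Delta_k\le\varepsilon$ for all*
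$$k\ge K_\varepsilon:=C_\varepsilon\left(\frac{\lambda D}{\log(e+\lambda^2D)}+d\,e^{C_\varepsilon\lambda d}\right).$$

The first term cannot be improved, including its logarithm.

**Theorem 4.2.** *For every $\lambda\le1/2$ and integer $K\ge1$, there are a $\lambda$-smooth $V$ on $\mathbb R$, a source $\mu$, and disjoint intervals $A_0,\dots,A_K$ such that*
$$\mathrm{KL}(\mu\|\nu_V)\le C\,\frac K\lambda\log(e+\lambda K),\qquad \mu_k(A_k)\ge0.99\quad(0\le k\le K).$$

In the next result, $U$ is the energy of a data distribution on $\mathbb R^q$, and $U_1,\dots,U_K$ is a schedule of perturbations. The case $q=0$ is allowed.

**Theorem 4.3.** *There is a universal $C$ such that the following holds for $\lambda\le1/2$ and $c=\lambda^C$. Let $m\ge c^{-2}$ and $1\le K\le e^{cm}$ be integers. Let $U,U_1,\dots,U_K$ be $(\lambda/4)$-smooth functions on $\mathbb R^q$, with $e^{-U}$ integrable and $\sup|U_k|\le cm$. Put $U_0=0$.*

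*Then there are a $\lambda$-smooth $V$ on $\mathbb R^q\times\mathbb R^{m+1}$ and disjoint sets $A_0,\dots,A_K$ such that:*

1. *$\mathrm{TV}(\nu_V,\nu_U\otimes\gamma)\le e^{-cm}$, where $\gamma$ is a centered isotropic Gaussian whose variance depends only on $\lambda$.*
2. *Start (1) from either $\nu_V$ or $\nu_U\otimes\gamma$. With probability at least $1-e^{-cm}$, we have $X_k\in A_k$ for all $0\le k\le K$, and the first block $s_k\in\mathbb R^q$ obeys*
$$s_{k+1}=s_k-\nabla(U+U_k)(s_k)+\sqrt2\,\xi_k^{s}\qquad(0\le k<K).$$
*Here $\xi^s_k$ is the first block of $\xi_k$.*

The reference law $\nu_U\otimes\gamma$ does not depend on the schedule. Fitting the target density to exponentially small error therefore does not determine which domains the chain produces. By contrast, the diffusion with energy $V$, started from either law, stays within $e^{-cm}$ of $\nu_V$ forever.

**Corollary 4.4.** *For fixed $d$, uniformly in $D\ge0$ and $\lambda\le1/2$,*
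$$1+H^*(D,d,\lambda)\ \asymp_d\ 1+\frac{\lambda D}{\log(e+\lambda^2D)}.$$
*For fixed $\lambda\le1/2$, there are $c_\lambda,C_\lambda>0$ such that, for all $D$ and $d$,*
$$c_\lambda\Big(\frac{D}{\log(e+D)}+e^{c_\lambda d}\Big)\le1+H^*(D,d,\lambda)\le C_\lambda\Big(\frac{D}{\log(e+D)}+e^{C_\lambda d}\Big).$$

Finally, let $Y$ be the label of $X_0$, retained along the chain, with $(X_0,Y)$ independent of the noise. For a loss $\ell$ with values in $[0,1]$, the risk of a predictor $f$ on the $k$th domain is $\mathcal L_k(f)=\mathbb E\,\ell(f(X_k),Y)$.

**Corollary 4.5.**

1. *In the setting of Theorem 4.1, $|\mathcal L_{k+j}(f)-\mathcal L_k(f)|\le j\varepsilon$ for all $k\ge K_\varepsilon$, $j\ge0$ and measurable $f$.*
2. *The examples of Theorems 4.2 and 4.3 can be given one extra coordinate whose sign is the label, without changing $\lambda$ or the divergence, so that the following holds. With probability at least $0.99$, the retained label is correct at all $K$ steps. Yet for every $S\subseteq\{0,\dots,K\}$, some classifier has error at most $0.02$ on each domain in $S$ and at least $0.98$ on each of the others.*

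LangDAug stores only some of its iterates. After $K_\varepsilon$ steps, the risk on a stored domain controls the risk on its near successors. In the examples, no stored subset controls the risk on any omitted domain when the predictor is unrestricted.

## 5 Conclusion

For smooth energies and $\beta^2L\le1$, we determined up to constants how long LangDAug can produce a new domain at every step in fixed dimension. For fixed $\lambda$, we also showed that the worst-case horizon grows exponentially with the dimension, even when the source equals the Gibbs law. The diffusion limit predicts neither the nearly linear growth in $D$ nor this dependence on dimension.

**Limitations:** The coefficient of $d$ in the exponent is located only between $\lambda^{C}$ and $C\lambda$. The horizon counts consecutive distinct iterates, and further domains may appear later at wider spacing. The examples are worst-case constructions with large constants. We do not claim that contrastive divergence learns these energies, or that their chains reach the target at step $K$. The results do not contradict the reported empirical gains of LangDAug.

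## Appendix A: Proof of Theoretical Results

We use three standard inequalities:

- Pinsker: $\mathrm{TV}^2\le\mathrm{KL}/2$.
- Bretagnolle–Huber: $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$.
- The entropy inequality: $\mathbb E_\mu h\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^h$.

### A.1 Proof of Theorem 4.1

Write $\nu=\nu_V$, $g=|\nabla V|^2$ and $n=\lfloor1/\lambda\rfloor$. Then $n\ge2$ and $\lambda\le1/n\le2\lambda$.

**Lemma A.1.** *For the chain started from $\nu$ and every integer $r\ge1$,*
$$\mathbb E_\nu\exp\Big(\frac n{64}\sum_{j<r}g(X_{jn})\Big)\le e^{dr}.$$

*Proof.* Put $w=y-x$. The transition density is $P(x,y)=(4\pi)^{-d/2}e^{-|w+\nabla V(x)|^2/4}$. Smoothness gives $V(y)-V(x)\le\nabla V(x)\cdot w+\lambda|w|^2/2$, so
$$e^{g(x)/4}P(x,y)\sqrt{\nu(x)/\nu(y)}\le(4\pi)^{-d/2}e^{-(1-\lambda)|w|^2/4}.$$
By Young's convolution inequality, the operator $f\mapsto e^{g/4}Pf$ has norm at most $(1-\lambda)^{-d/2}\le e^{\lambda d}$ on $L^2(\nu)$. Hence
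$$\mathbb E_\nu\exp\Big(\frac14\sum_{k<nr}g(X_k)\Big)=\big\langle1,(e^{g/4}P)^{nr}1\big\rangle_\nu\le e^{dr}. \tag{3}$$

Let $S_k=\sum_{i<k}\xi_i$. For $k<n$, smoothness and (1) give
$$|\nabla V(X_0)|\le|\nabla V(X_k)|+\frac1n\sum_{i<n}|\nabla V(X_i)|+\frac{\sqrt2}{n}|S_k|.$$
Averaging over $k<n$ and squaring yields
$$n\,g(X_0)\le8\sum_{k<n}g(X_k)+4\Xi,\qquad \Xi=n^{-2}\sum_{k<n}|S_k|^2.$$
By Jensen's inequality,
$$\mathbb Ee^{\Xi/8}\le\frac1n\sum_{k<n}\mathbb Ee^{|S_k|^2/(8n)}\le(3/4)^{-d/2}\le e^d.$$
The same estimates hold in each block of $n$ steps, with independent copies of $\Xi$. Sum over the $r$ blocks and apply Cauchy–Schwarz together with (3). ∎

**Lemma A.2.** *For $1\le N\le n$ and all $x$,*
$$\mathrm{KL}\big(P^N(x,\cdot)\,\|\,P^{N+1}(x,\cdot)\big)\le\frac{g(x)+2d}{N}.$$

*Proof.* Fix $v\in\mathbb R^d$, start $X$ at $x$, and let $X'_k=X_k+(1-k/N)v$. Then $X'_0=x+v$, $X'_N=X_N$, and
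$$X'_{k+1}=X'_k-\nabla V(X_k)-v/N+\sqrt2\xi_k.$$
The mean of this Gaussian transition differs from that of $P(X'_k,\cdot)$ by at most $(\lambda+1/N)|v|\le2|v|/N$. Each step therefore contributes at most $|v|^2/N^2$ to the divergence between the path laws. By data processing,
$$\mathrm{KL}\big(P^N(x,\cdot)\,\|\,P^N(x+v,\cdot)\big)\le|v|^2/N.$$
Average over $x+v\sim P(x,\cdot)$, using convexity of KL and $\mathbb E|v|^2=g(x)+2d$. ∎

**Short times.** Lemma A.1 with $r=1$ and the entropy inequality give $\mathbb E_\mu g\le64(D+d)/n$. Lemma A.2, Pinsker and Jensen then give
$$\Delta_N^2\le\frac{32(D/n+d)}{N}\qquad(1\le N\le n). \tag{4}$$

**Long times.** Let $Q=P^n$ and $M=(I+P)/2$. Let $W(x,\cdot)$ be the minimum of the measures $P^{n-1}(x,\cdot)$ and $P^n(x,\cdot)$. By Lemma A.2 and Bretagnolle–Huber, its mass satisfies
$$\alpha(x)\ge\tfrac12\exp\big(-2(g(x)+2d)/n\big). \tag{5}$$
Both $W\le Q$ and $WP\le Q$. Thus $T=Q-WM$ satisfies $0\le T\le Q$, and $W+T$ is a Markov kernel.

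Let $Z_0\sim\mu$, and let $Z_0,\dots,Z_r$ be a chain with kernel $W+T$. Mark each step that uses $W$, and let $J$ be the number of marks. Since $M$ commutes with $Q$, we have $Q^r=WQ^{r-1}M+TQ^{r-1}$. Induction gives
$$Q^r(x,\cdot)=\mathbb E\big[M^J(Z_r,\cdot)\mid Z_0=x\big].$$
The kernel $M^j$ is a $\mathrm{Binomial}(j,\frac12)$ mixture of powers of $P$. The total variation distance between this binomial law and its unit shift equals its largest atom, which is at most $(j+1)^{-1/2}$. Therefore
$$\Delta_{nr}\le\mathbb E(J+1)^{-1/2}. \tag{6}$$

It remains to show that $J$ is usually large. Since $W+T\le2Q$, the law of $Z$ has divergence at most $D+r\log2$ from the $Q$-chain started at $\nu$. Lemma A.1 and the entropy inequality give
$$\mathbb EG\le64\sigma,\qquad\text{where}\quad G=\frac1{nr}\sum_{j<r}g(Z_j),\quad \sigma=\frac D{n^2r}+\frac dn.$$
With probability at least $1-\varepsilon/2$, we have $G\le128\sigma/\varepsilon$. On this event, (5) and Jensen's inequality give
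$$\Lambda:=\sum_{j<r}\alpha(Z_j)\ge\frac r2e^{-2G-4d/n}\ge\frac r2e^{-260\sigma/\varepsilon}=:\Lambda_0.$$

Given the past, step $j$ is marked with probability $\alpha(Z_j)$. Since $1-(1-e^{-1})\alpha\le e^{-\alpha/2}$, successive conditioning gives $\mathbb Ee^{\Lambda/2-J}\le1$. Hence $\mathbb P(\Lambda\ge\Lambda_0,\ J\le\Lambda_0/4)\le e^{-\Lambda_0/4}$. By (6),
$$\Delta_{nr}\le\varepsilon/2+e^{-\Lambda_0/4}+2\Lambda_0^{-1/2}.$$
This is at most $\varepsilon$ when $\Lambda_0\ge64/\varepsilon^2$. With $y=D/n^2$, it suffices that
$$r\log r\ge\frac{520y}{\varepsilon}\qquad\text{and}\qquad\frac12\log r\ge\log\frac{128}{\varepsilon^2}+\frac{260d}{\varepsilon n}.$$
Consequently $\Delta_k\le\varepsilon$ whenever
$$k\ge C_\varepsilon\Big(\frac{ny}{\log(e+y)}+n\,e^{C_\varepsilon d/n}\Big). \tag{7}$$

**Combining the bounds.** Note that $ny/\log(e+y)\le2\lambda D/\log(e+\lambda^2D)$. Let $N=\lceil32(ny+d)/\varepsilon^2\rceil$. There are three cases.

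- If $N\le n$, then $y\le1$. So $N\le C_\varepsilon(ny/\log(e+y)+d)$, and (4) gives $\Delta_N\le\varepsilon$.
- If $n\le64d/\varepsilon^2$, the second term of (7) is at most $C_\varepsilon de^{C_\varepsilon\lambda d}$.
- Otherwise $n<32(ny+d)/\varepsilon^2$ and $n>64d/\varepsilon^2$, so $y\ge\varepsilon^2/64$ and $d/n\le1$. The second term of (7) is then at most $C_\varepsilon$ times the first.

The theorem follows in each case. ∎

### A.2 Proof of Theorem 4.2

**Case $K\le1/\lambda$.** Take $V(x)=\lambda x^2/2$ and $\mu=N(x_0,1)$, with $x_0=50\sqrt K/\lambda$. For $k\le K$, the law $\mu_k$ is Gaussian with mean $(1-\lambda)^kx_0$ and variance at most $3K$.

Since $(1-\lambda)^{1/\lambda}\ge1/4$, successive means differ by at least $12.5\sqrt K$. The intervals of radius $6\sqrt K$ around the means are disjoint and have mass at least $0.99$. Finally,
$$\mathrm{KL}(\mu\|\nu_V)=\tfrac12(\lambda x_0^2+\lambda-1-\log\lambda)\le CK/\lambda.$$

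**Case $K>1/\lambda$.** Set $a=\lambda/2$, $p^2=\frac{256}{a}\log(100(2+aK))$ and $b=(K+1)p$. Define
$$V(x)=-px+\frac{ap^2}{4\pi^2}\Big(1-\cos\frac{2\pi x}p\Big)+\frac a2(x-b)_+^2.$$
This is $\lambda$-smooth. Let $\mu$ be uniform on $[-a^{-1/2},a^{-1/2}]$, and let $A_k=[kp-p/4,\,kp+p/4]$.

Put $u_k=X_k-kp$ and $f(u)=e^{au^2/16}$. Suppose that $k<K$ and $|u_k|\le p/4$. By (2), $u_{k+1}=\bar u+\sqrt2\xi_k$ with $|\bar u|\le(1-a/2)|u_k|$. A Gaussian integral and the weighted AM–GM inequality give
$$\mathbb E[f(u_{k+1})\mid u_k]=\frac{\exp\big(\frac{a\bar u^2}{16(1-a/4)}\big)}{\sqrt{1-a/4}}\le e^{a/4}f(u_k)^{1-a/2}\le f(u_k)+a.$$
Stop the process when $|u_k|$ first exceeds $p/4$. Since $\mathbb Ef(u_0)\le2$, this happens by time $K$ with probability at most $(2+aK)e^{-ap^2/256}=0.01$.

For the divergence, $\mathbb E_\mu V\le1/6$ and
$$\int e^{-V}\le e^{pb}\Big(\frac1p+\sqrt{2\pi/a}\;e^{p^2/(2a)}\Big)\le4a^{-1/2}e^{pb+p^2/\lambda}.$$
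The density of $\mu$ is $\sqrt a/2$, so
$$\mathrm{KL}(\mu\|\nu_V)\le1+(K+1)p^2+p^2/\lambda\le1+3Kp^2.$$
This has the required order. ∎

### A.3 Proof of Theorem 4.3

**Parameters.** We choose, in this order, $a=\lambda/C_0\le1/100$, $\omega=a^{-C_1}$ and $c=\lambda^C$, with sufficiently large universal constants. In this proof, $O(\cdot)$ hides a factor bounded by a fixed power of $1/a$ that does not depend on $C_1$ or $C$. Thus $O(1/\omega)$ can be made smaller than any prescribed fixed power of $a$.

We call a quantity *negligible* if it is at most a universal constant times $K\sqrt m\,e^{-\kappa m}$, where $\kappa$ is at least a fixed power of $a/\omega$. Finitely many such bounds occur, and we take $c\le\kappa/10$ for each. Since $m\ge c^{-2}$, the constant, $K$ and $\sqrt m$ are each at most $e^{cm}$. So negligible quantities are at most $e^{-3cm}$.

**Step 1: the cycle.** Define
$$r_0=a^{-1/2},\qquad r_1=(a^{-1}+a)^{1/2},\qquad r_*=(a-a^2/2)^{-1/2},\qquad\rho=\frac{r_1-r_0}4\asymp a^{3/2}.$$
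The map $R\mapsto\sqrt{(1-a)^2R^2+2}$ sends $r_0$ to $r_1$ and fixes $r_*$. Also $10\le r_0<r_1<r_*<r_0+1/20$.

Fix smooth $1$-periodic functions $b,\chi:\mathbb R\to[0,1]$ that vanish on $[-\frac14,\frac14]$, with $\chi\not\equiv0$ and $b'>0$ wherever $\chi>0$. Put
$$r=r_*+\frac b\omega,\qquad\tau=\frac{a^2\chi^2}{2\omega^2},\qquad F_p(\zeta)=(1-a)r(\zeta)-\sqrt{r(\zeta+p)^2-2-\tau(\zeta)}.$$
The work per cycle at speed $p$ is $w(p)=\int_0^1F_p\,r'$. A continuous function of $r$ multiplied by $r'$ integrates to zero over a period. Therefore
$$w(0)=\int_0^1r'\Big(\sqrt{r^2-2}-\sqrt{r^2-2-\tau}\Big)\asymp a^{5/2}\omega^{-3}.$$
This is positive because $r'>0$ wherever $\tau>0$.

Moreover, $|w'|=O(\omega^{-2})\le1/2$ on $\mathbb R$. So $w$ has a fixed point $p\in[\frac23w(0),2w(0)]$. Fix this $p$, and write $F=F_p$ and $t=p/\omega$. We require $c\le t^2$.

Since $r_*^2-2=(1-a)^2r_*^2$, the functions $F,F',F''$ are $O(1/\omega)$, and $F$ vanishes on a neighborhood of $[-\frac18,\frac18]$. Define
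$$\Psi(\zeta,R)=\int_0^\zeta(Fr'-p)+F(\zeta)(R-r(\zeta))+\frac{ap^2}{4\pi^2}\Big(1-\cos\frac{2\pi\zeta}p\Big).$$
The integral is periodic in $\zeta$ because $w(p)=p$. Differentiating gives
$$\partial_R\Psi=F,\qquad\partial_\zeta\Psi=-p+\frac{ap}{2\pi}\sin\frac{2\pi\zeta}p+F'(\zeta)(R-r(\zeta)). \tag{8}$$
For all $\zeta$ and $0\le R\le r_*+2$, both $\Psi$ and $\nabla\Psi$ are $O(1/\omega)$, and $\|\nabla^2\Psi\|\le a+O(1/\omega)$.

**Step 2: the energy.** Use coordinates $(s,z,x)\in\mathbb R^q\times\mathbb R\times\mathbb R^m$, and write $\zeta=z/\sqrt m$ and $R=|x|/\sqrt m$. Choose two smooth cutoffs with values in $[0,1]$:

- $\phi$ is a fixed function equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$.
- $\theta$ equals $1$ on $[r_0+3\rho,r_*+1]$ and $0$ outside $[r_0+2\rho,r_*+2]$, with $\theta',\theta''=O(1)$.

Set
$$B(\zeta,R)=\frac a2\Big[\rho^2-(\rho^2-\zeta^2)\,\phi\Big(\frac\zeta\rho\Big)\phi\Big(\frac{R-r_0}\rho\Big)\Big].$$
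Then $B\ge\frac a2\min(\zeta^2,\rho^2)$, and $B$ is constant where $|R-r_0|\ge\rho$. The energy is
$$V=U(s)+\frac a2|x|^2+mB(\zeta,R)+\frac{am}2\operatorname{dist}(\zeta,[-1,K])^2+\mathcal E,$$
where
$$\mathcal E=m\,\theta(R)\Psi(\zeta,R)+\frac{a\chi(\zeta)}{\omega^2}\sum_{i=1}^m\cos(\omega x_i)+\theta(R)\sum_{k=1}^K\phi\Big(\frac{2(\zeta-(k-1)p)}p\Big)U_k(s).$$

**Step 3: smoothness.** The gradient of $V$ is locally Lipschitz, so it suffices to bound the Hessian almost everywhere.

The Hessian of $m f(z/\sqrt m,|x|/\sqrt m)$ equals $\nabla^2f$ on the plane spanned by the $z$ direction and the radial direction. On the orthogonal complement it equals $(\partial_Rf/R)I$. Both $B$ and $\theta\Psi$ are constant for $R\le1$. By scaling, $mB$ therefore has Hessian norm at most a universal multiple of $a$. Each of the first two terms of $\mathcal E$ has Hessian norm at most $a+O(1/\omega)$.

In the third term, at most one summand is nonzero at any point. Smoothness gives $|\nabla U_k|^2\le\frac\lambda2(U_k-\inf U_k)\le cm$. The Hessian norm of this term is thus at most
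$$\lambda/4+O(\sqrt c/p+c/p^2)=\lambda/4+O(1/\omega).$$
Altogether, $\|\nabla^2V\|\le\lambda/2+C'a+O(1/\omega)$, where $C'$ depends only on $\phi$. This is at most $\lambda$ when $C_0\ge4C'$ and $C_1$ is large.

**Step 4: the Gibbs law.** Let $V_0=U(s)+\frac a2(z^2+|x|^2)$, with normalizing constant $Z_0$. Its Gibbs law is $\nu_0=\nu_U\otimes\gamma$, where $\gamma=N(0,a^{-1}I)$. We have $V=V_0$ on
$$\Gamma=\{|\zeta|\le\rho/2,\ |R-r_0|\le\rho/2\}.$$
Gaussian concentration gives $\nu_0(\Gamma^c)\le4e^{-c_1a\rho^2m}$ for a universal $c_1>0$.

Everywhere, $|\mathcal E|=O(m/\omega)$ and $B\ge0$. When $|\zeta|>\rho/2$, we have $B\ge a\rho^2/8$. Integrating separately in $s$, $z$ and $x$ gives
$$\frac1{Z_0}\int_{\Gamma^c}e^{-V}\le e^{O(m/\omega)}\big(1+(K+1)\sqrt m\big)\Big(e^{-a\rho^2m/8}+4e^{-c_1a\rho^2m}\Big).$$
This is negligible for large $C_1$. In particular $e^{-V}$ is integrable, and $\nu_V(\Gamma^c)$ is negligible. The laws $\nu_V$ and $\nu_0$ agree after conditioning on $\Gamma$, so $\mathrm{TV}(\nu_V,\nu_0)$ is negligible. This proves part 1.

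For part 2, it now suffices to start from $\nu_0$ and show that the failure probability is negligible.

**Step 5: concentration in one step.** Define
$$S_1(x)=\frac1m\sum_i\cos\omega x_i,\qquad S_2(x)=\frac1m\sum_i\cos2\omega x_i,\qquad S_3(x)=\frac1m\sum_ix_i\sin\omega x_i.$$
Let $\bar x$ be fixed with $|\bar x|\le(r_*+2)\sqrt m$. Let $x=\bar x+\sqrt2\xi^x$, where $\xi^x$ and $\xi^z$ are the noises in the $x$ and $z$ blocks. We claim that
$$|S_1(x)|,\ |S_2(x)|,\ |S_3(x)|,\ \Big|\frac{|x|^2-|\bar x|^2}m-2\Big|,\ \sqrt{2/m}\,|\xi^z|\ \le\ t \tag{9}$$
except with probability $10e^{-c_2at^2m}$, for a universal $c_2>0$.

Indeed, $|\mathbb Ee^{\mathrm ij\omega x_i}|=e^{-j^2\omega^2}$ for $j=1,2$, and
$$\mathbb E[x_i\sin\omega x_i]=e^{-\omega^2}(\bar x_i\sin\omega\bar x_i+2\omega\cos\omega\bar x_i).$$
So each $|\mathbb ES_j|$ is $O(\omega e^{-\omega^2})\le t/2$.

The centered summands of each $S_j$, and those of $\langle\bar x,\xi^x\rangle$, are independent and sub-Gaussian. Their squared sub-Gaussian norms are at most a universal constant times $1+\bar x_i^2$, and $\sum_i(1+\bar x_i^2)\le2m/a$. The claim follows from Hoeffding's inequality, the chi-square tail bound for $|\xi^x|^2$, and the Gaussian tail bound for $\xi^z$.

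**Step 6: the clock stays locked.** Let $x^{(k)},\zeta_k,R_k$ denote the values along the chain. For $k\ge1$, put
$$u_k=\zeta_k-(k-1)p,\qquad v_k=R_k-r(\zeta_k).$$
Call time $k$ *good* if
$$|u_k|\le p/4,\qquad|v_k|\le(1-a)^{k-1}(r_*-r_1)+p,\qquad\max_j|S_j(x^{(k)})|\le t.$$

Except with negligible probability, $|\zeta_0|\le t$ and $|R_0-r_0|\le t$. The initial state is then in the interior of $\Gamma$, so the first step uses $V_0$. If (9) holds at that step, then $\zeta_1=O(t)$, $R_1=r_1+O(t)$ and $r(\zeta_1)=r_*$. Hence time $1$ is good.

Suppose that a time $k<K$ is good. Then $r_0+3\rho<R_k<r_*+1$. At this state, the following hold:

- The gradients of $B$ and of the distance term vanish.
- Both $\theta$ and the $k$th clock cutoff equal $1$ and have zero derivative.
- The other clock cutoffs vanish together with their derivatives.

In particular, $\nabla_sV=\nabla(U+U_k)(s_k)$, which is the required update for $s$.

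With $F,\chi,\tau$ evaluated at $\zeta_k$, the gradient step sends $x^{(k)}$ to
$$\bar x=\Big(1-a-\frac F{R_k}\Big)x^{(k)}+\frac{a\chi}\omega\sin(\omega x^{(k)}),$$
where the sine acts coordinatewise. The identity $\sin^2y=(1-\cos2y)/2$ and the bounds on $S_2,S_3$ give
$$|\bar x|^2/m=((1-a)R_k-F)^2+\tau+O(t).$$
Thus $|\bar x|\le(r_*+2)\sqrt m$, and Step 5 applies conditionally on the past. If (9) holds at this step, then by (8) and the bound on $S_1$,
$$u_{k+1}=u_k-\frac{ap}{2\pi}\sin\frac{2\pi u_k}p-F'(\zeta_k)v_k+O(t), \tag{10}$$
$$R_{k+1}=h(R_k)+O(t),\qquad h(R)=\sqrt{((1-a)R-F)^2+2+\tau}. \tag{11}$$

We next check that $F'(\zeta_k)v_k=O(t)$. If $kp\le1/8$, then $F'(\zeta_k)=0$. If $kp>1/8$, then $(1-a)^{k-1}\le e^{1-a/(8p)}\le p$ for large $C_1$. In that case $|v_k|\le2p$, and the product is $O(p/\omega)$.

Now (2) and (10) give
$$|u_{k+1}|\le(1-a/2)\,p/4+O(p/\omega)\le p/4.$$

The function $h$ is $(1-a)$-Lipschitz, and the definition of $F$ gives $h(r(\zeta_k))=r(\zeta_k+p)$. Also $|\zeta_{k+1}-\zeta_k-p|=|u_{k+1}-u_k|\le p/2$ and $r'=O(1/\omega)$. Hence (11) gives
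$$|v_{k+1}|\le(1-a)|v_k|+O(p/\omega)\le(1-a)^k(r_*-r_1)+p.$$
The bounds on $S_j(x^{(k+1)})$ are part of (9). So time $k+1$ is good.

By a union bound, all times $1,\dots,K$ are good except with negligible probability. On this event, the chain visits in order the disjoint sets
$$A_0=\{R\le r_0+\rho\},\qquad A_k=\{R>r_0+\rho,\ |\zeta-(k-1)p|\le p/4\}\quad(1\le k\le K).$$
This proves part 2. ∎

### A.4 Proofs of the Corollaries

**Corollary 4.4.** Theorem 4.1 with $\varepsilon=1/4$ gives both upper bounds.

For the lower bounds, take $K=\lfloor c_3\lambda D/\log(e+\lambda^2D)\rfloor$, with a small universal $c_3>0$. Then $\lambda K\le\lambda^2D$. If $K\ge1$, Theorem 4.2 gives horizon at least $K$ with divergence at most $D$. Appending independent Gaussian coordinates, started from their Gibbs law, extends this example to any dimension.

For $d\ge c^{-2}+1$, apply Theorem 4.3 with $q=0$ and $\mu=\nu_V$. It gives $H^*(0,d,\lambda)\ge\lfloor e^{c(d-1)}\rfloor$. Smaller $d$ are absorbed into $c_\lambda$. Taking the better of the two examples completes the proof. ∎

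**Corollary 4.5.** Conditioning on $(X_0,Y)$ gives $|\mathcal L_{k+1}(f)-\mathcal L_k(f)|\le\Delta_k$. Summing over $j$ steps proves part 1.

For part 2, append an independent coordinate $w$ with energy $\kappa w^2/2$, where $0<\kappa\le\lambda$. Start it from $N(0,1/\kappa)$ and set $Y=\operatorname{sign}(w_0)$. For $k\le K$, the variable $w_k-(1-\kappa)^kw_0$ is a centered Gaussian of variance at most $2K$. So for small enough $\kappa$, the sign is constant through step $K$ with probability at least $0.99$.

Let the classifier output $\operatorname{sign}(w)$ on $\bigcup_{k\in S}A_k$ and $-\operatorname{sign}(w)$ elsewhere. Since $\mu_k(A_k)\ge0.99$ for every $k\le K$, both error bounds follow. ∎
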